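# Robustness Thresholds for Resilient Consensus Against Mobile Malicious Agents Without Cure Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus among $n$ agents on a directed graph attacked by $f$ mobile malicious adversaries. We use the two models M1 and M3, in which an agent is not told that it has been cured, and set $t=f$ under M1 and $t=2f$ under M3. Wang, Ishii, Bonnet and Défago showed that a trimming protocol succeeds if every agent has at least $n/2+2t+1$ neighbors, a condition met by only some of the $(2t+1)$-robust graphs. We prove that, for $n\ge 16t$, their protocol succeeds on every $r$-robust graph if and only if $3r>n+2t$. Below this threshold, some $r$-robust graph defeats every deterministic protocol that broadcasts only the state, whatever memory it uses. For deterministic time-invariant protocols, with corruption allowed from the first round, finitely many extra bits per message do not bring the threshold below $n/3$. A second real number does: by also broadcasting their previous states, the agents reach resilient consensus on every $(2t+1)$-robust graph of minimum degree at least $4t+2f$.

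## 1 Introduction

A networked system that runs for a long time must expect its components to be compromised and repaired repeatedly. Mobile adversary models describe this by bounding the number of faulty agents in each round, while allowing every agent to be faulty at some time [1], [3], [5], [8]. The difficulty is greatest when a repaired agent does not know that it was attacked, since then no agent can trust its own memory.

For static adversaries, the networks that support real-valued consensus are well understood. The mean subsequence reduced (MSR) algorithms [4], [6] discard extreme values before averaging. Their success on non-complete graphs is governed by graph robustness and related conditions [7], [10], [12]. In particular, $(2f+1)$-robustness suffices against $f$ static adversaries, however large the network is.

Wang, Ishii, Bonnet and Défago [11] brought MSR algorithms to mobile malicious adversaries on non-complete graphs. For their model M2, where cures are detected, they give a robustness condition that depends only on $f$. For the models M1 and M3, where cures are not detected, they require $n/2+2t+1$ neighbors per agent, with $t=f$ and $t=2f$, respectively [11, Theorems 3.1 and 5.1]. Their Table 2 lists these graphs as a part of the $(2t+1,s)$-robust graphs. We ask whether the other robust graphs can be covered as well.

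Our answer has three parts.

First, we find the exact threshold for protocols that broadcast only the state. For $n\ge16t$, the protocols of [11] succeed on all $r$-robust graphs if $3r>n+2t$. Otherwise there is an $r$-robust graph on which no deterministic protocol of this kind succeeds. We also lower the degree condition of [11] to its optimal value $\lfloor n/2\rfloor+t$.

Second, we show that robustness of order $n/3$ remains necessary for deterministic time-invariant protocols whose messages carry an additional label from a finite set. Here we use that memory may already be corrupted in the first round.

Third, we give a protocol whose messages contain the current and the previous state. It succeeds on every $(2t+1)$-robust graph of minimum degree at least $4t+2f$, so the term $n/2$ disappears. The value $2t+1$ is optimal among protocols that broadcast only their own recent states.

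Besides [11], the closest work concerns complete graphs. Bonomi et al. [2] determined how many agents MSR algorithms need against mobile Byzantine faults. Tseng [9] showed that information kept from the previous round improves this number when cures are detected. His algorithm relays vectors of received values and lets cured agents announce their status, whereas ours does neither. Sasaki et al. [8] studied exact agreement on non-complete networks.

We borrow two standard techniques: tracking the agents whose values are nearly extreme, as in [7], [11], [12], and comparing indistinguishable executions, as in [10]. It is also classical that averaging without self-weights oscillates on bipartite graphs. The new ingredients are the extremal argument that matches a nearly bipartite example exactly, the argument against finite labels, and the convergence proof for the two-value protocol.

Section 2 fixes the model. Sections 3, 4 and 5 treat the three kinds of messages in turn. Section 6 works out an example, and Section 7 lists what remains open.

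## 2 Problem Formulation

### 2.1 General Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes and no loops. We write $\mathcal N_i$ for the set of incoming neighbors of node $i$, and say that $i$ *hears* these nodes. Put $d_i=|\mathcal N_i|$ and $\mathcal N_i^+=\mathcal N_i\cup\{i\}$.

**Definition 2.1 (Robust graphs [7], [12]).** A nonempty set $S\subseteq\mathcal V$ is *$r$-cohesive* if each of its nodes has at most $r-1$ neighbors outside $S$. The graph is *$r$-robust* if it has no two disjoint $r$-cohesive sets.

An $r$-robust graph is also $r'$-robust for every $r'\le r$. We omit $r$ from "$r$-cohesive" when it is clear.

**Lemma 2.1.** *Let $\mathcal G$ be $r$-robust with $2\le r\le n-1$. Then every cohesive set has at least $r$ nodes, and $d_i\ge r$ for all $i$.*

*Proof:* If $|S|\le r-1$, then $\mathcal V\setminus S$ is cohesive, so $S$ is not. Taking $S=\{i\}$ gives $d_i\ge r$. ∎

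### 2.2 Models for Mobile Malicious Behaviors

Agent $i$ has a *configuration*, which consists of a state $x_i(k)\in\mathbb R$ and any additional memory. In round $k=0,1,\dots$, it broadcasts a message determined by its configuration, collects the messages of its neighbors, and updates its configuration.

Protocols are deterministic. They may depend on $\mathcal G$, on $f$ and on the identities of the agents, and the initial memory of agent $i$ is a function of $x_i(0)$. The update may depend on $k$. If it does not, the protocol is *time-invariant*. Such a protocol may still keep a round counter in its corruptible memory.

The adversary occupies sets $\mathcal A(k)$, $k\ge-1$, with $|\mathcal A(k)|\le f$. We use two models from [11].

- **M1** (after Buhrman et al. [3]). The adversary moves only at the send step. An agent occupied in round $k-1$ broadcasts its corrupted state in round $k$. If the adversary leaves, the agent then collects and updates normally.
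- **M3** (after Bonnet et al. [1]). The adversary may move at any step. In round $k$, corrupted values are broadcast both by the occupied agents and by those just cured.

As in [11], a cured agent is not notified in either model. The set $\mathcal F(k)$ of agents that may be corrupted in round $k$, and a bound $t$ on its size, are
$$
\text{M1: } \mathcal F(k)=\mathcal A(k-1),\ \ t=f;\qquad
\text{M3: } \mathcal F(k)=\mathcal A(k-1)\cup\mathcal A(k),\ \ t=2f .
$$
Formally, at the start of round $k$ the adversary may replace the configurations of the agents in $\mathcal F(k)$ by arbitrary ones. All agents then execute the round. The symbol $x_i(k)$ denotes the state after this replacement. Note that a cured agent may be present in round 0.

We assume $f\ge1$ and $n\ge2t+1$ throughout. In both models,
$$
|\mathcal F(k)|\le t,\qquad |\mathcal F(k-1)\cup\mathcal F(k)|\le t+f. \tag{1}
$$

Our lower bounds use two attacks.

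- **A1.** Given a round $k$, a set $D$ with $|D|\le t$, and $i\in D$, the adversary can overwrite $D$ in round $k$, change nothing earlier, and have $i\notin\mathcal F(k+1)$. Under M1, take $\mathcal A(k-1)=D$. Under M3, partition $D$ into $\mathcal A(k-1)\ni i$ and $\mathcal A(k)$. All other occupied sets are empty.
- **A2.** Given $C$ with $|C|\le t$, the adversary can have $\mathcal F(k)=C$ for all $k$. Under M1 it stays on $C$, and under M3 it alternates between two parts of $C$.

### 2.3 Resilient Consensus

Call the agents in $\mathcal R(k)=\mathcal V\setminus\mathcal F(k)$ *regular* in round $k$. Thus a cured agent counts as regular once it has completed an update. Let $\overline x(k)$ and $\underline x(k)$ be the largest and smallest regular states, and let $\Delta(k)=\overline x(k)-\underline x(k)$.

**Definition 2.2.** A protocol *reaches resilient consensus* on $\mathcal G$ if the following hold for all initial states and all behaviors of the adversary.

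1. *Safety:* $x_i(k)\in[\underline x(0),\overline x(0)]$ for all $k$ and all $i\in\mathcal R(k)$.
2. *Consensus:* $\Delta(k)\to0$ as $k\to\infty$.

## 3 One-Value Protocols for the M1 and M3 Models

### 3.1 The Trimming Protocol

In a *one-value protocol*, the message of agent $i$ is its state $x_i(k)$. Its memory and update rule are unrestricted. The following example is Protocol 1 of [11] under M1, and Protocol 3 of [11] under M3. It is defined when $d_i\ge2t$ for all $i$.

**Protocol T.** In round $k$, agent $i$ does the following.

1. *(Send)* It broadcasts $x_i(k)$.
2. *(Collect)* It receives $x_j(k)$ for $j\in\mathcal N_i$.
3. *(Update)* From the values $x_j(k)$, $j\in\mathcal N_i^+$, it removes the $t$ largest and the $t$ smallest. It sets $x_i(k+1)$ to a convex combination of the rest, with all weights at least a constant $\gamma\in(0,1/2)$.

We need one criterion for success and one for failure. Below, $\sigma$ and $\tau$ denote signs in $\{+,-\}$.

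**Definition 3.1.** A *stall of length $m$* is a family of nonempty sets $P_j^\sigma\subseteq H_j^\sigma\subseteq\mathcal V$, for $0\le j\le m$ and $\sigma=\pm$, with the two properties below. We write $H_j=H_j^+\cup H_j^-$ and $P_j=P_j^+\cup P_j^-$.

- **S1.** $H_j^+\cap H_j^-=\emptyset$ and $|H_j\setminus P_j|\le t$.
- **S2.** If $j<m$ and $i\in P_{j+1}^\sigma$, then $|\mathcal N_i^+\setminus H_j^\sigma|\le t$.

**Lemma 3.1.** *Suppose that $d_i\ge2t$ for all $i$ and that $\mathcal G$ has no stall of length $m$. Then Protocol T reaches resilient consensus, and $\Delta(k+m)\le(1-\gamma^m/2)\Delta(k)$ for all $k$.*

*Proof:* At most $t$ values lie outside $[\underline x(k),\overline x(k)]$, and they are removed. These intervals are therefore nested, which gives safety.

Fix $k$ with $\Delta(k)>0$. Put $\varepsilon_j=\gamma^j\Delta(k)/2$ and
$$
H_j^+=\{i: x_i(k+j)>\overline x(k)-\varepsilon_j\},\qquad
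H_j^-=\{i: x_i(k+j)<\underline x(k)+\varepsilon_j\}.
$$
Let $P_j^\sigma=H_j^\sigma\cap\mathcal R(k+j)$. Then S1 holds.

Suppose that $i\in\mathcal R(k+j+1)$ and $|\mathcal N_i^+\setminus H_j^+|>t$. The $(t+1)$st smallest value seen by $i$ is then at most $\overline x(k)-\varepsilon_j$, and it is retained. All retained values are at most $\overline x(k)$. Hence $x_i(k+j+1)\le\overline x(k)-\gamma\varepsilon_j$, so $i\notin P_{j+1}^+$. The other sign is symmetric, and S2 follows.

Since there is no stall, some $P_j^\sigma$ with $j\le m$ is empty. Thus $\Delta(k+m)\le\Delta(k+j)\le\Delta(k)-\varepsilon_m$. ∎

**Lemma 3.2.** *Let $X,Y,C\subseteq\mathcal V$ be disjoint, with $X,Y$ nonempty and $|C|\le t$. Suppose that*
$$
|\mathcal N_i^+\setminus Y|\le t\ \ (i\in X),\qquad
|\mathcal N_i^+\setminus(X\cup C)|\le t\ \ (i\in Y).
$$
*Then no one-value protocol reaches resilient consensus on $\mathcal G$.*

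*Proof:* Consider a one-value protocol that satisfies safety. Suppose that in round $k$ of some execution, all agents in $\mathcal N_i^+\setminus D$ hold the same value $c$, where $i\in D$ and $|D|\le t$. We claim that $i$ computes the value $c$.

Start a second execution with all states equal to $c$. In the absence of faults, safety keeps them at $c$. In round $k$, use A1 to give the agents in $D$ their configurations from the first execution. Agent $i$ now has the same configuration and receives the same messages in both executions. In the second one it is regular in round $k+1$, so safety forces it to compute $c$. This proves the claim.

Now start $X$ at 0 and $Y$ at 1. Use A2 to give $C$ the value $k\bmod2$ in round $k$. Apply the claim with $D=\mathcal N_i^+\setminus Y$ for $i\in X$, and with $D=\mathcal N_i^+\setminus(X\cup C)$ for $i\in Y$. By induction, $X$ and $Y$ exchange the values 0 and 1 in every round. Both sets are always regular, so consensus fails. ∎

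### 3.2 The Degree Threshold

**Proposition 3.1.** *Under M1 or M3, Protocol T reaches resilient consensus if $d_i\ge\lfloor n/2\rfloor+t$ for all $i$. There is a graph with $n$ nodes and minimum degree $\lfloor n/2\rfloor+t-1$ on which no one-value protocol does so.*

*Proof:* The degree bound implies $d_i\ge2t$. In a stall of length 1, S2 would give $|H_0^\sigma|\ge\lfloor n/2\rfloor+1$ for both signs, contrary to S1. Hence Lemma 3.1 applies.

For the second statement, partition $\mathcal V$ into sets $X$ and $Y$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Let each node hear the whole opposite set and $t-1$ other nodes of its own set. Apply Lemma 3.2 with $C=\emptyset$. ∎

On complete graphs, the degree condition reads $n\ge2t+1$. The proposition therefore covers the sufficient conditions of [11] for M1 and M3 in both the complete and the non-complete case.

### 3.3 The Robustness Threshold

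The following is our main result.

**Theorem 3.1.** *Under M1 or M3, let $n\ge16t$ and $1\le r\le\lceil n/2\rceil$. The following are equivalent.*

- *(a) Protocol T reaches resilient consensus on every $r$-robust graph with $n$ nodes.*
- *(b) On every $r$-robust graph with $n$ nodes, some one-value protocol reaches resilient consensus.*
- *(c) $3r>n+2t$.*

*When they hold, Protocol T satisfies $\Delta(k+8)\le(1-\gamma^8/2)\Delta(k)$ on all these graphs.*

Thus the threshold is $r>(n+2f)/3$ under M1, and $r>(n+4f)/3$ under M3. Most of the work is in the next lemma. Its proof shows that one side of a stall must stay small for three consecutive rounds, and then extracts a cohesive set too small for Lemma 2.1.

**Lemma 3.3.** *Let $\mathcal G$ be $r$-robust, with $6t\le r\le n-1$ and $n\le3r-2t-1$. Then $\mathcal G$ has no stall of length 8.*

*Proof:* Suppose that it has one, and define
$$
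q_j^\sigma=|H_j^\sigma|-(r-1-t),\qquad Q_j=q_j^++q_j^- .
$$
By S1 and the bound on $n$,
$$
Q_j+(n-|H_j|)=n-2(r-1-t)\le r+1. \tag{2}
$$
In the rest of the proof, $j\le7$. Since $P_{j+1}^\sigma$ is nonempty, S2 and Lemma 2.1 give $|H_j^\sigma|\ge r+1-t$. Together with (2), this yields
$$
2\le q_j^\sigma\le r-1. \tag{3}
$$

We use the following test for cohesiveness. A node $i\in S\cap P_{j+1}^\sigma$ has at most $r-1$ neighbors outside $S$ in each of the cases
$$
|S\cap H_j^\sigma|\ge q_j^\sigma, \tag{4a}
$$
$$
|S\cap H_j^\sigma|\ge q_j^\sigma-1\ \text{ and }\ i\notin H_j^\sigma. \tag{4b}
$$
In case (4a), we have $|H_j^\sigma\setminus S|\le r-1-t$, and $i$ has at most $t$ neighbors outside $H_j^\sigma$ by S2. In case (4b), the first bound rises by one. The second falls by one, because $i$ itself belongs to $\mathcal N_i^+\setminus H_j^\sigma$.

By S1, we also have $n-|H_{j+1}|\ge|H_j^\sigma\setminus P_{j+1}|-t$. Substituting this into (2) at index $j+1$ gives, for either sign,
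$$
Q_{j+1}\le 2t+2-q_j^\sigma+|H_j^\sigma\cap P_{j+1}|. \tag{5}
$$

Call the pair $(j,\sigma)$ *thin* if $q_j^\sigma\le2t-1$. Call the index $j$ *narrow* if $Q_j\le r-1$.

*Step 1: If $j$ is narrow, then $Q_{j+1}\le2t+1$. In particular, $j+1$ is narrow.*

Suppose that $|H_j^\sigma\cap P_{j+1}|\ge q_j^\sigma$ for both signs, and choose $q_j^\sigma$ nodes from each of these two sets. By (4a), the chosen nodes form a cohesive set of size $Q_j\le r-1$, contrary to Lemma 2.1. Hence $|H_j^\sigma\cap P_{j+1}|\le q_j^\sigma-1$ for some sign, and (5) gives the claim.

*Step 2: For each $j$, there is a sign $\tau$ such that $(j+1,\tau)$ is thin and $Q_{j+1}\le2t-1+q_j^{-\tau}$.*

For both signs,
$$
|H_j^\sigma\cap P_{j+1}^\sigma|\le q_j^\sigma-1. \tag{6}
$$
Otherwise, $q_j^\sigma$ nodes of this intersection would form a cohesive set by (4a), of size at most $r-1$ by (3).

Next, suppose that $|H_j^\sigma\cap P_{j+1}^{-\sigma}|\ge q_j^\sigma-1$ for both signs, and choose $q_j^\sigma-1\ge1$ nodes from each of these two sets. A chosen node of $P_{j+1}^{\sigma}$ lies in $H_j^{-\sigma}$, and hence outside $H_j^\sigma$. By (4b), the chosen nodes form a cohesive set. Its size is $Q_j-2\le r-1$, which is again impossible. So some sign $\tau$ satisfies
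$$
|H_j^{-\tau}\cap P_{j+1}^{\tau}|\le q_j^{-\tau}-2. \tag{7}
$$

From (6), (7) and (2),
$$
|P_{j+1}^\tau|\le(q_j^\tau-1)+(q_j^{-\tau}-2)+(n-|H_j|)\le r-2 .
$$
Thus $|H_{j+1}^\tau|\le r-2+t$, so $(j+1,\tau)$ is thin. Moreover, (6) and (7) give $|H_j^{-\tau}\cap P_{j+1}|\le2q_j^{-\tau}-3$. Inserting this in (5) proves the bound on $Q_{j+1}$.

*Step 3: There are a sign $\sigma$ and an index $\ell\in\{1,4\}$ such that $(\ell,\sigma)$, $(\ell+1,\sigma)$ and $(\ell+2,\sigma)$ are thin.*

By Step 2, some pair $(1,\sigma)$ is thin. If $(2,\sigma)$ and $(3,\sigma)$ are thin too, take $\ell=1$.

Otherwise, for some $j\in\{1,2\}$, the pair $(j,\sigma)$ is thin and $(j+1,\sigma)$ is not. Step 2 must then hold with $\tau=-\sigma$, so $Q_{j+1}\le4t-2\le r-1$. Hence 2 or 3 is narrow. By Step 1, the numbers $Q_4,Q_5,Q_6$ are at most $2t+1$. By (3), both signs are thin at these three indices, and we take $\ell=4$.

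*Step 4: The contradiction.*

Fix such $\sigma$ and $\ell$, and let $Z_j=P_j^\sigma\cup\dots\cup P_{\ell+3}^\sigma$. We claim that
$$
|H_j^\sigma\setminus Z_{j+1}|\ge r-t\qquad(j=\ell,\ell+1,\ell+2). \tag{8}
$$
Suppose that (8) fails for some $j$. Then $|H_j^\sigma\cap Z_{j+1}|\ge q_j^\sigma$. For $j<h\le\ell+2$, we also have
$$
|H_h^\sigma\cap Z_{j+1}|\ge|P_h^\sigma|\ge|H_h^\sigma|-t\ge q_h^\sigma .
$$
For each $h=j,\dots,\ell+2$, choose $q_h^\sigma$ nodes of $H_h^\sigma\cap Z_{j+1}$, and let $S$ be the set of all chosen nodes. Each node of $S$ belongs to $P_{h+1}^\sigma$ for one of these $h$. So $S$ is cohesive by (4a). But $|S|\le3(2t-1)<r$, contrary to Lemma 2.1. This proves (8).

Since $\ell+3\le7$, we have $|Z_{\ell+3}|\ge|H_{\ell+3}^\sigma|-t\ge r+1-2t$. By (8) and S1, we have $|Z_j|\ge|Z_{j+1}|+r-2t$ for $j=\ell+2$ and $j=\ell+1$. Using (8) once more with $j=\ell$,
$$
n\ge(r+1-2t)+2(r-2t)+(r-t)=4r-7t+1 .
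$$
With $n\le3r-2t-1$, this gives $r\le5t-2$, a contradiction. ∎

*Proof of Theorem 3.1:* If (c) holds, then $r>6t$ because $n\ge16t$. Lemmas 2.1, 3.3 and 3.1 then give (a) and the stated rate. Clearly, (a) implies (b).

Suppose now that (c) fails. It suffices to refute (b) for $r=\lfloor(n+2t)/3\rfloor$, which is at least $6t$. Partition $\mathcal V$ into sets $X,Y,C$ with
$$
|C|=t,\qquad |Y|=r-t+1,\qquad |X|=n-r-1\ge2r-2t-1 .
$$
Define the edges as follows.

- Each node of $X$ hears all of $Y$ and $t-1$ nodes of $C$.
- Each node of $Y$ hears all of $X\cup C$ and $t-1$ other nodes of $Y$.
- Each node of $C$ hears all other nodes.

By Lemma 3.2, no one-value protocol reaches resilient consensus on this graph. It remains to show that the graph is $r$-robust.

A node of $X$ has $r$ neighbors outside $X$. So every cohesive set contains a node $i\in Y\cup C$. Such a node has $|\mathcal N_i^+|\ge|X|+2t\ge2r-1$, and the cohesive set omits at most $r-1$ nodes of $\mathcal N_i^+$. Every cohesive set therefore has at least $r$ nodes.

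Suppose that $S_1$ and $S_2$ are disjoint and cohesive. Neither contains a node of $C$, since that node would hear at least $r$ nodes of the other set. Hence each contains a node of $Y$, which hears all of $X$ and already has the $t$ outside neighbors in $C$. It follows that $|X\setminus S_1|$ and $|X\setminus S_2|$ are at most $r-1-t$. The two differences cover $X$, so $|X|\le2r-2t-2$, a contradiction. ∎

Every $(r+s-1)$-robust graph is $(r,s)$-robust in the sense of [7]; see [11, Lemma 2.1]. Hence no condition of $(r,s)$-robustness, with $r$ and $s$ depending only on $f$, is sufficient for one-value protocols under M1 or M3.

## 4 Protocols with Finite Labels

One might hope to stop the oscillation with a flag such as "my value has just changed." In a *labeled protocol*, the message of agent $i$ is its state $x_i(k)$ together with a label from a finite set $\Lambda$. The set $\Lambda$ may depend on $\mathcal G$ and $f$.

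**Theorem 4.1.** *Under M1 or M3, with cured agents allowed in round 0, no time-invariant labeled protocol reaches resilient consensus on an undirected complete bipartite graph with two nonempty sides. In particular, if $3r\le n+1$, there is an $r$-robust graph with $n$ nodes on which all such protocols fail.*

*Proof:* Consider such a protocol that satisfies safety. Let $i\in\mathcal V$, $c\in\mathbb R$ and $\lambda\in\Lambda^{\mathcal N_i}$. An execution *realizes* $(i,c,\lambda)$ if, in some round, all neighbors of $i$ broadcast the state $c$, with the labels $\lambda$.

Let $w(i,c,\lambda)$ be the infimum of $\Delta(0)$ over all fault-free executions that realize $(i,c,\lambda)$, with $\inf\emptyset=\infty$. Define
$$
g(c)=\min\Bigl(\{1\}\cup\{w(i,c,\lambda):\ i\in\mathcal V,\ \lambda\in\Lambda^{\mathcal N_i},\ w(i,c,\lambda)>0\}\Bigr).
$$
This is a minimum of finitely many positive terms, so $g(c)>0$. Since $[0,1]$ is uncountable, there is a positive integer $m$ such that $g(c)>1/m$ for infinitely many $c\in[0,1]$. Two of these points, $u\ne v$, satisfy
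$$
|u-v|<1/m<\min\{g(u),g(v)\}.
$$

Consider the fault-free execution in which one side starts at $u$ and the other at $v$. We show by induction that the sides exchange their values in every round.

Suppose that in round $k$ all neighbors of $i$ hold $c\in\{u,v\}$, with labels $\lambda$. Then $w(i,c,\lambda)\le|u-v|<g(c)$, so $w(i,c,\lambda)=0$. Hence, for every $\eta>0$, some fault-free execution with $\Delta(0)<\eta$ realizes $(i,c,\lambda)$, say in round $k'$. By safety, the range of its initial states contains $c$.

Modify that execution in round $k'$ by using A1 with $D=\{i\}$. Give $i$ the configuration that it has in round $k$ of the original execution. By time invariance, $i$ computes the original value $x_i(k+1)$. The modification does not enlarge the safety interval, so $|x_i(k+1)-c|<\eta$. Since $\eta$ is arbitrary, $x_i(k+1)=c$. This completes the induction, and consensus fails.

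For the last statement, take sides of sizes $r$ and $n-r\ge2r-1$. A cohesive set cannot lie within the second side. It thus contains a node of the first side, and so omits at most $r-1$ nodes of the second. Any two cohesive sets therefore meet. ∎

The proof needs only one adversary. It does use that the inputs range over a real interval, and it makes no claim about quantized inputs.

## 5 A Two-Value Protocol for the M1 and M3 Models

### 5.1 The Echo Protocol

Against static adversaries, an agent prevents oscillation by giving weight to its own state. Lemma 3.2 shows that safety can forbid this in the mobile case. We obtain a similar effect from the previous states of the neighbors, which can be trimmed.

Each agent keeps a second variable $y_i$, with $y_i(0)=x_i(0)$. Put $t'=t+f$.

**Protocol E.** In round $k$, agent $i$ does the following.

1. *(Send)* It broadcasts $(x_i(k),y_i(k))$.
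2. *(Collect)* It receives $(x_j(k),y_j(k))$ for $j\in\mathcal N_i$.
3. *(Update)* With $j$ ranging over $\mathcal N_i^+$, it computes two numbers:
   - $a_i(k)$, the smaller of the $(t+1)$st smallest $x_j(k)$ and the $(t'+1)$st smallest $y_j(k)$;
   - $b_i(k)$, the larger of the $(t+1)$st largest $x_j(k)$ and the $(t'+1)$st largest $y_j(k)$.

   It then sets
$$
x_i(k+1)=\tfrac12\bigl(a_i(k)+b_i(k)\bigr),\qquad y_i(k+1)=x_i(k).
$$

The protocol uses no identities, no round counter and no knowledge of the graph.

### 5.2 Resilient Consensus Result

**Theorem 5.1.** *Under M1 or M3, Protocol E reaches resilient consensus if the graph satisfies both of the following.*

- **C1.** *It is $(2t+1)$-robust.*
- **C2.** *Every agent has $d_i\ge4t+2f$.*

The key point is that an agent cannot be nearly maximal at one time and nearly minimal soon afterwards. If it were, one of its neighbors would have made the same passage in one round fewer, and this cannot go on indefinitely.

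*Proof:* Condition C2 says that $|\mathcal N_i^+|\ge2t+2t'+1$.

*Safety.* Let $I(0)=[\underline x(0),\overline x(0)]$. For $k\ge1$, let $I(k)$ be the smallest interval containing the regular states of rounds $k-1$ and $k$.

If $j\in\mathcal R(k-1)\cap\mathcal R(k)$, then $y_j(k)=x_j(k-1)\in I(k)$. By (1), at most $t$ of the values $x_j(k)$ and at most $t'$ of the values $y_j(k)$ lie outside $I(k)$. This also holds for $k=0$. Hence all four order statistics in the update lie in $I(k)$. It follows that $I(k+1)\subseteq I(k)$, which gives safety.

*Consensus.* Fix $k$ with $I(k)=[\alpha,\beta]$ and $\alpha<\beta$. Put $\varepsilon_j=2^{-j-1}(\beta-\alpha)$ and
$$
P_j^+=\{i\in\mathcal R(k+j):x_i(k+j)>\beta-\varepsilon_j\},\qquad
P_j^-=\{i\in\mathcal R(k+j):x_i(k+j)<\alpha+\varepsilon_j\}.
$$
These two sets are disjoint. We first show that every $i\in P_j^\sigma$ satisfies
$$
|\mathcal N_i^+\setminus P_{j-1}^\sigma|\le2t\qquad\text{if }j\ge1, \tag{9}
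$$
$$
|\mathcal N_i^+\setminus P_{j-2}^\sigma|\le2t'\qquad\text{if }j\ge2. \tag{10}
$$

By symmetry, let $\sigma=+$, and write $\kappa=k+j-1$. Since $b_i(\kappa)\le\beta$, we have $a_i(\kappa)>\beta-2\varepsilon_j=\beta-\varepsilon_{j-1}$. So all but at most $t$ agents of $\mathcal N_i^+$ have an $x$-value above $\beta-\varepsilon_{j-1}$ in round $\kappa$. Discarding $\mathcal F(\kappa)$ gives (9).

Likewise, all but at most $t'$ agents of $\mathcal N_i^+$ have a $y$-value above $\beta-\varepsilon_{j-1}$, and hence above $\beta-\varepsilon_{j-2}$. Discard the at most $t'$ agents of $\mathcal F(\kappa-1)\cup\mathcal F(\kappa)$. For each remaining agent, the $y$-value is its regular state in round $\kappa-1$. This gives (10).

Next we prove that
$$
P_j^\sigma\cap P_h^{-\sigma}=\emptyset\qquad\text{whenever }0\le j\le h\le2j. \tag{11}
$$
We use induction on $h-j$, the case $h=j$ being known. Let $h>j$, so that $j\ge1$ and $h\ge2$. Suppose that $i$ lies in the intersection. By (9), (10) and $|\mathcal N_i^+|>2t+2t'$, some agent lies in $P_{j-1}^\sigma\cap P_{h-2}^{-\sigma}$. But $j-1\le h-2\le2(j-1)$, and these indices differ by $h-j-1$. This contradicts the induction hypothesis.

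Suppose now that $P_{2n}^+$ and $P_{2n}^-$ are both nonempty. For $n\le j\le2n$, define
$$
U_j^\sigma=P_j^\sigma\cup P_{j+1}^\sigma\cup\dots\cup P_{2n}^\sigma .
$$
The sets $U_j^+$ and $U_j^-$ are nonempty, and they are disjoint by (11). The $n+1$ integers $|U_j^+|+|U_j^-|$ are nonincreasing in $j$ and lie between 2 and $n$. Hence there is an index $j>n$ with $U_{j-1}^\sigma=U_j^\sigma$ for both signs.

By (9), each agent of $U_j^\sigma$ has at most $2t$ neighbors outside $U_{j-1}^\sigma=U_j^\sigma$. Thus $U_j^+$ and $U_j^-$ are disjoint $(2t+1)$-cohesive sets, contrary to C1.

Therefore $P_{2n}^\sigma$ is empty for some sign. By (9) and C2, so is $P_{2n+1}^\sigma$. The lengths of the intervals consequently satisfy
$$
|I(k+2n+1)|\le\bigl(1-2^{-2n-2}\bigr)\,|I(k)|,
$$
and $\Delta(k)\to0$. ∎

### 5.3 Discussion

#### 5.3.1 Optimality of the Robustness Condition

In a *history protocol*, the message is a register holding a fixed number of the agent's most recent states. The register is initially filled with copies of $x_i(0)$, and the other memory and the state update are unrestricted. Protocol E is an example. The static lower-bound argument of [7], [12] adapts to show that C1 cannot be lowered in this class, even for large degrees.

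**Proposition 5.1.** *Under M1 or M3, for every $d$ there is a $2t$-robust graph of minimum degree at least $d$ on which no history protocol reaches resilient consensus.*

*Proof:* Take disjoint cliques $X$ and $Y$, each of size at least $\max\{4t,d+1\}$, and two further sets $C$ and $D$ of size $t$. The nodes of $X$ also hear $C\cup D$. The nodes of $C\cup D$ hear all other nodes.

A $2t$-cohesive set cannot lie within $X$. It thus contains a node $i$ with $Y\subseteq\mathcal N_i^+$, and so contains more than half of $Y$. Hence the graph is $2t$-robust.

Consider a history protocol that satisfies safety. Start $X\cup C$ at 1 and $Y\cup D$ at 0. Using A2, let $C$ always broadcast $(1,\dots,1)$. The agents of $Y$ behave as in the fault-free execution with all inputs 0, so they stay at 0.

Now consider a second execution in which all inputs are 1, and in which the adversary holds $D$ and copies its configurations from the first execution. By safety, the agents of $X\cup C$ stay at 1 and broadcast $(1,\dots,1)$. By induction on the round, the agents of $X$ have the same configurations in both executions. So they stay at 1 in the first execution too, and consensus fails. ∎

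#### 5.3.2 Comparison of the Network Conditions

Table 1 collects the results. The necessity statements concern guarantees for all graphs with the given parameters. Individual graphs below a threshold may still support consensus.

**Table 1.** Network conditions without cure detection ($d$ is the minimum degree and $r$ the robustness).

| Message | M1 | M3 | Status |
|---|---|---|---|
| State [11] | $d\ge n/2+2f+1$ | $d\ge n/2+4f+1$ | Sufficient |
| State | $d\ge\lfloor n/2\rfloor+f$ | $d\ge\lfloor n/2\rfloor+2f$ | Exact |
| State | $r>(n+2f)/3$ | $r>(n+4f)/3$ | Exact for $n\ge16t$ |
| State and finite label | $r>(n+1)/3$ | $r>(n+1)/3$ | Necessary if time-invariant |
| Last two states | $r\ge2f+1$, $d\ge6f$ | $r\ge4f+1$, $d\ge10f$ | Sufficient, with optimal $r$ |

By Lemma 2.1, Protocol E succeeds on all $6f$-robust graphs under M1, and on all $10f$-robust graphs under M3. Under M1, once C2 holds, it needs only the $(2f+1)$-robustness familiar from the static case.

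The proof of Theorem 5.1 never uses that a corrupted agent sends the same message to all its neighbors. It also uses (1) only within each set $\mathcal N_i^+$. The theorem therefore remains true when the agents in $\mathcal F(k)$ are Byzantine, and when the bound $f$ applies only to each $|\mathcal A(k)\cap\mathcal N_i^+|$.

## 6 Numerical Example

Take $f=1$ under M1, and the complete bipartite graph with six nodes on each side. It is 3-robust by the argument at the end of the proof of Theorem 4.1, so it satisfies C1 and C2. Start one side at 0 and the other at 1, and let no attack occur. Denote the difference between the states of the two sides by $\delta(k)$.

Under Protocol T, each agent discards its own value, and $\delta(k)=(-1)^k$. By the proof of Lemma 3.2, every one-value protocol that satisfies safety behaves in the same way. The mere possibility of an attack prevents agreement.

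Under Protocol E, we have $\delta(k+1)=-\tfrac12\bigl(\delta(k)+\delta(k-1)\bigr)$, with $\delta(-1)=\delta(0)=1$. From $k=0$, this gives
$$
1,\ -1,\ 0,\ \tfrac12,\ -\tfrac14,\ -\tfrac18,\ \dots
$$
Both roots of $2z^2+z+1$ have modulus $2^{-1/2}$, so $\delta(k)=O(2^{-k/2})$.

## 7 Conclusion

When cures are not detected, the robustness that guarantees consensus depends sharply on what the agents broadcast. With the state alone and $n\ge16t$, it is exactly $\lfloor(n+2t)/3\rfloor+1$, and the protocols of [11] attain it. With the last two states, robustness $2t+1$ and minimum degree $4t+2f$ suffice for every $n$.

Two questions remain open. We have not determined the one-value threshold for $n<16t$. We also do not know whether the degree condition C2 can be weakened or removed.
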